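# The Computational Price of Random Labels in Multiclass Learning: Planted Clique and Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a proportion $\gamma$ of the training labels is drawn uniformly from $m$ classes, importance reweighting recovers the clean classifier in the limit. We ask how many examples an efficient method needs. Let $\alpha=1-\gamma\le1/2$, let the clean data be high-dimensional and linearly separable with margin $\theta$, and let $\varepsilon$ be a small target error. Up to logarithmic factors, the sample complexity is $(1+m\alpha)/(\alpha^2\theta^2\varepsilon)$, and noise-corrected multinomial logistic regression succeeds with $m/(\alpha^2\theta^2\varepsilon^2)$ examples. We prove two lower bounds that nearly match the second quantity for small margins. The first is unconditional. It applies to statistical query algorithms, with Euclidean or $\ell_1$ margins, when $\theta$ is below $\alpha$ by a factor logarithmic in the number of queries. The second assumes the planted clique conjecture. It applies to all polynomial-time learners, with $\ell_1$ margins, when $\theta^2\le\alpha\min(1,m\alpha)$ and the parameters are polynomially related. In these regimes, efficiency costs a factor of about $\min(m,1/\alpha)$ even at constant error, a gap that does not exist for two classes.**

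***Index Terms*— Importance reweighting, label noise, multiclass classification, planted clique, statistical queries.**

## I. Introduction

Large label sets are often annotated by people whose work is not checked, and some of these people answer at random. Wang, Liu, and Tao [1] modeled this situation by relabeling a proportion $\gamma$ of the examples uniformly over $m$ classes. They derived importance weights that remove the bias, applied them to multinomial logistic regression (MLR) and support vector machines, and gave a consistency analysis. That analysis does not say how many examples are needed, or whether another algorithm could use far fewer.

There is reason to expect a large improvement. Write $\alpha=1-\gamma$. With two classes, the noise multiplies the sample complexity by about $1/\alpha^2$. With many classes, a random label seldom agrees with any given classifier, and the factor falls to $1/\alpha$. Random labels are then hardly worse than missing labels. Yet the usual correction divides the loss by $\alpha$, and its guarantee retains the factor $1/\alpha^2$ for every $m$.

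In this paper, we show that efficient algorithms cannot realize this improvement on linearly separable data with a small margin $\theta$, in the two senses below. For target error $\varepsilon$, define

$$n_{\rm stat}=\frac{1+m\alpha}{\alpha^2\theta^2\varepsilon},\qquad n_{\rm eff}=\frac{m}{\alpha^2\theta^2\varepsilon^2},\qquad t=\frac{\min(m,1/\alpha)}{\varepsilon}.\tag{1}$$

The ratio $n_{\rm eff}/n_{\rm stat}$ lies between $t/2$ and $t$. For $\gamma\ge1/2$, small $\varepsilon$ and $\theta$, and sufficiently high dimension, we prove the following.

1) Up to logarithmic factors, the sample complexity is $n_{\rm stat}$, and a corrected MLR succeeds with $n_{\rm eff}$ examples (Theorem 1).
2) An algorithm making $q$ statistical queries needs the precision of $\Omega(n_{\rm eff}/\log(100q))$ examples, provided that $6\theta\sqrt{\log(100q)}\le\alpha$. This holds for Euclidean and $\ell_1$ margins (Theorem 2).
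3) Under the planted clique conjecture, no polynomial-time learner succeeds with $t^{-\delta}n_{\rm eff}$ examples, for any fixed $\delta>0$. This holds for $\ell_1$ margins when $\theta^2\le\alpha\min(1,m\alpha)$, $1/\theta$ is polynomially related to $t$, and $m\le t^{O(1)}$ (Theorem 3).

The learner may know $\gamma$ and may output a nonlinear classifier. Hence, the third result covers every efficient choice of weight estimator, surrogate loss, kernel, and binary decomposition.

Section II reviews earlier work, and Section III formulates the problem. Section IV proves and discusses the results. Section V concludes.

## II. Related Work in the Literature

One line of work corrects the learning objective under random classification noise [2]. It includes importance reweighting [1], [3] and unbiased losses [4], [5]. Our efficient learner uses the unbiased loss of [4], [5]. Our statistical bounds use the standard arguments for bounded noise [6] and for sparsifying margin classifiers [7]. They serve as benchmarks for the lower bounds, which are the main contribution.

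A second line studies computational limits, mostly in the statistical query (SQ) model [8], [9]. Three results are closest to ours.

1) For two classes and flip rate $1/3$, Diakonikolas *et al.* [10] gave an efficient learner with $\tilde O(\theta^{-2}\varepsilon^{-2})$ examples and an SQ lower bound of about $\theta^{-1/2}\varepsilon^{-2}$. Their gap concerns the accuracy and disappears at constant $\varepsilon$. We borrow their device of hiding a region of mass $\Theta(\varepsilon)$.
2) Diakonikolas, Ma, Ren, and Tzamos [11] proved superpolynomial SQ hardness for multiclass linear classification. Their noise matrices are singular, whereas the uniform noise matrix is invertible.
3) For noiseless regression in dimension $d$ with an $\alpha$ fraction of uncontaminated responses, Diakonikolas, Gao, Kane, Lafferty, and Pensia [12] proved an SQ lower bound of $\tilde\Omega(\sqrt d/\alpha^2)$, against a statistical requirement of $d/\alpha$. This is the nearest analog of our gap in $\alpha$. It concerns real-valued responses and does not match the efficient upper bound $d/\alpha^2$.

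We know of no earlier computational lower bound for uniform label noise that captures the dependence on $m$ and $\alpha$.

A third line supplies our tools. Planted clique reductions for statistical problems were developed in [13]–[15]. Turning adjacency bits into Gaussians comes from [14], [15], and mixing them linearly before restoring the noise comes from [16]. Bounding each query by concentration, instead of pairwise correlations, follows [17], [18]. The additional difficulty here is that random labels scatter each class over all $m$ labels, so that its examples are mostly found under other labels. We hide them by pairing opposite classes and generating clean and randomly labeled examples through different random linear maps.

## III. Formulation of Multiclass Learning With Random Labels

Let $D$ be a distribution of $(X,Y)\in\mathbb R^d\times[m]$, where $m\ge2$. The observed label $\hat Y$ equals $Y$ with probability $\alpha$ and is otherwise uniform on $[m]$. We denote the law of $(X,\hat Y)$ by $D_\gamma$, and set $\mathrm{err}_D(h)=P(h(X)\ne Y)$.

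The distribution has *margin* $\theta$ if there are $w_1,\dots,w_m$ such that, almost surely,

$$\langle w_Y,X\rangle\ge\langle w_k,X\rangle+\theta\quad\text{for all }k\ne Y.\tag{2}$$

For an $\ell_2$ *margin*, we require $\|w_k\|_2\le1$ and $\|X\|_2\le1$. For an $\ell_1$ *margin*, we require $\|w_k\|_1\le1$ and $\|X\|_\infty\le1$.

A learner knows the parameters and receives $n$ independent examples from $D_\gamma$. It *succeeds* if, for every $D$ with margin $\theta$, it returns $h$ with $\mathrm{err}_D(h)\le\varepsilon$ with probability at least $2/3$. It is *efficient* if training and evaluating $h$ take time polynomial in $n,d,m,1/\alpha,1/\theta,1/\varepsilon$.

Throughout, we assume

$$\gamma\ge1/2,\qquad\varepsilon\le1/200,\qquad\theta\le1/10.$$

The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithmic factors in all parameters, including $d$.

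## IV. Sample Requirements With and Without Efficiency

### A. Two Benchmarks

*Theorem 1:* For either type of margin:

(a) some learner succeeds with $\tilde O(n_{\rm stat})$ examples;

(b) an efficient learner succeeds with $\tilde O(n_{\rm eff})$ examples;

(c) if $d\ge2m/\theta^2$, every successful learner needs $c\,n_{\rm stat}$ examples.

*Proof:* We first prove (a) and (b) for $\ell_1$ margins, with success probability at least $0.9$.

Suppose that $\|w_k\|_1\le B$. Replace each $w_k$ by the average of $s$ independent vectors from $\{0,\pm Be_1,\dots,\pm Be_d\}$ with mean $w_k$. For fixed $x\in[-1,1]^d$, Hoeffding's inequality gives

$$P(\text{some score changes by at least }\Delta)\le2m\,e^{-s\Delta^2/(2B^2)}.\tag{3}$$

The resulting argmax classifiers lie in a class $H_s$ with $\log|H_s|\le ms\log(2d+1)$.

*(a)* Take $B=1$, $\Delta=\theta/2$, and $s=\lceil8\theta^{-2}\log(8m/\varepsilon)\rceil$. By (3), some $h_0\in H_s$ has error at most $\varepsilon/4$. The learner maximizes agreement with the observed labels over $H_s$.

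If $h$ has error $\varepsilon_h>\varepsilon$, then $Z=1\{\hat Y=h_0(X)\}-1\{\hat Y=h(X)\}$ satisfies

$$\mathbb EZ\ge\tfrac34\alpha\varepsilon_h,\qquad\mathbb EZ^2\le\tfrac54\varepsilon_h(\alpha+2/m).$$

By Bernstein's inequality, $h$ does at least as well as $h_0$ with probability at most $\exp(-cn\alpha^2\varepsilon/(\alpha+1/m))$. A union bound proves (a).

*(b)* Set $\zeta=\varepsilon/2200$, $B=\theta^{-1}\log(m/\zeta)$, and $\chi_k(y)=(1\{y=k\}-\gamma/m)/\alpha$. Over $\|w_k\|_1\le B$, minimize the convex function

$$\tilde R(W)=\frac1n\sum_{i=1}^n\Big[\log\sum_k e^{\langle w_k,X_i\rangle}-\sum_k\chi_k(\hat Y_i)\langle w_k,X_i\rangle\Big]\tag{4}$$

to accuracy $\zeta$, obtaining $\hat W$. Let $R$ be the empirical MLR loss with the clean labels. Then

$$R(W)-\tilde R(W)=\sum_k\langle w_k,\xi_k\rangle,\qquad\xi_k=\frac1n\sum_i\big(\chi_k(\hat Y_i)-1\{Y_i=k\}\big)X_i.$$

Each coordinate of each summand of $\xi_k$ is centered, is bounded by $2/\alpha$, and has variance at most $2(P(\hat Y=k)+1/m)/\alpha^2$. With $\Lambda=\log(200md)$, the Bernstein and Cauchy–Schwarz inequalities give, with probability $0.99$,

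$$\sum_k\|\xi_k\|_\infty\le\frac C\alpha\Big(\sqrt{\frac{m\Lambda}n}+\frac{m\Lambda}n\Big).$$

This is at most $\zeta/(2B)$ for a suitable $n=\tilde O(n_{\rm eff})$. The separator in (2), multiplied by $B$, has $R\le\zeta$. Hence, $R(\hat W)\le3\zeta$.

An example whose clean margin under $\hat W$ is below $1$ has loss above $0.3$, so such examples form a fraction at most $10\zeta$ of the sample. Sparsify $\hat W$ with $s=\lceil8B^2\log(2m/\zeta)\rceil$, and output the resulting classifier. By (3) and Markov's inequality, its clean empirical error is at most $1100\zeta=\varepsilon/2$ with probability $0.99$. The probability that some member of $H_s$ has such an empirical error and true error above $\varepsilon$ is at most $|H_s|e^{-n\varepsilon/8}$. This is below $0.01$ once $n$ exceeds a threshold of order $\tilde O(m/(\theta^2\varepsilon))$, which proves (b).

*Euclidean margins.* Draw a random sign matrix $G$ with $d'=\lceil C\theta^{-2}\log(mn)\rceil$ rows, and put $\Lambda'=C\sqrt{\log(d'n)}$. By the Hoeffding, Bernstein, and Markov inequalities, the following hold with probability $0.99$. First, $\|Gw_k\|_2\le2\sqrt{d'}$ for all $k$. Second, outside a set of $D$-measure $1/(100n)$,

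$$\|Gx\|_\infty\le\Lambda',\qquad|\langle Gw_k,Gx\rangle/d'-\langle w_k,x\rangle|\le\theta/4\quad\text{for all }k.$$

Outside that set, the features $Gx/\Lambda'$ have $\ell_1$ margin $\theta/(4\Lambda')$, with weights $Gw_k/(2d')$. The sample avoids the set with probability $0.99$. Running the $\ell_1$ learners with target $\varepsilon/2$ proves (a) and (b).

*(c)* Let $J=\lfloor m/2\rfloor$ and $T=\lfloor\theta^{-2}\rfloor-1$. Take $JT+1$ rows of a Hadamard matrix of order $d_0\le d$. Give one row mass $1-8\varepsilon$ and label $1$. Divide the others into $J$ groups of size $T$. Each row in group $j$ has mass $8\varepsilon/(JT)$, and an independent fair coin gives it label $2j-1$ or $2j$.

Let $w_k$ be $\theta/d_0$ times the sum of the rows labeled $k$. Then (2) holds and $\|w_k\|_2\le d_0^{-1/2}$. This gives an $\ell_1$ margin and, after rescaling, an $\ell_2$ margin.

Changing one coin changes $D_\gamma$ by a squared Hellinger distance of

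$$\frac{16\varepsilon}{JT}\Big(\sqrt{\alpha+\gamma/m}-\sqrt{\gamma/m}\Big)^2\le\frac{192}{n_{\rm stat}}.$$

For $n\le c\,n_{\rm stat}$, the two sample laws are therefore within $0.1$ in total variation. Each of the $JT$ rows is then misclassified with probability at least $0.45$. The error on these rows has mean at least $3.6\varepsilon$ and never exceeds $8\varepsilon$. Thus, it exceeds $\varepsilon$ with probability at least $2.6/7>1/3$. □

### B. A Family of Hard Distributions

Both computational bounds use one construction. Set

$$J=\lfloor m/2\rfloor,\qquad a=32\varepsilon/J\le96\varepsilon/m,\qquad\rho=6\theta.$$

Let $U$ be uniform on $\{\pm1\}^{d_0}$. Given distributions $P_j^\pm$ on this cube, define

$$D^*=(1-2Ja)\,U\otimes\delta_1+a\sum_{j=1}^J\big(P_j^+\otimes\delta_{2j}+P_j^-\otimes\delta_{2j-1}\big),\tag{5}$$

where $\delta_k$ is the point mass at label $k$. The background $U$ has mass at least $1/2$.

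Let $v_1,\dots,v_J\in\{-1,0,1\}^{d_0}$ each have $r$ nonzero entries, and put $g_j(z)=\langle v_j,z\rangle/r$. A draw from the background is *typical* if $|g_i(z)|\le\rho/4$ for all $i$. A draw from $P_j^\pm$ is typical if $\pm g_j(z)\ge3\rho/4$ and $|g_i(z)|\le\rho/4$ for all $i\ne j$. Let $\eta$ be the probability of an atypical draw, and let $D$ be $D^*$ conditioned on being typical.

*Lemma 1:* With features $(z,1)$, the distribution $D$ has $\ell_1$ margin $\theta$. If $r=d_0$, it also has $\ell_2$ margin $\theta$ with features $(z/\sqrt{d_0},1)/\sqrt2$. If $\eta\le\varepsilon$ and $\mathrm{err}_D(h)\le\varepsilon$, then

$$\frac1J\sum_{j=1}^J\Big[P_j^+(h\ne2j)+\frac{U(h=2j)}{2a}\Big]\le\frac1{16}.\tag{6}$$

*Proof:* Give class $1$ the constant score $\rho/2$ and class $2j$ the score $g_j$. For $j\ge2$, give class $2j-1$ the score $-g_j$. If $m$ is odd, give class $m$ the score $0$. On every typical draw, the correct class leads by at least $\rho/4$.

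These scores are realized by weights of $\ell_1$ norm at most $1$. If $r=d_0$, the scores divided by $\sqrt2$ are realized on the Euclidean features by weights of $\ell_2$ norm at most $1$. Since $\rho/(4\sqrt2)\ge\theta$, both margin claims follow.

Finally,

$$2\varepsilon\ge\mathrm{err}_{D^*}(h)\ge\sum_j\big[aP_j^+(h\ne2j)+\tfrac12U(h=2j)\big].$$

Dividing by $Ja=32\varepsilon$ gives (6). □

### C. Statistical Query Lower Bound

An SQ algorithm submits functions $\phi(x,\hat y)\in[0,1]$. If $p=\mathbb E_{D_\gamma}\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ [9]. This models the precision of $n$ examples. The algorithm must succeed for every valid oracle.

Let $T_\rho$ be the operator that multiplies the degree-$i$ Fourier coefficients of a function on the cube by $\rho^i$. We use the hypercontractive inequality [19, Ch. 9]:

$$\|T_\rho f\|_u\le\|T_{\rho\sqrt{u-1}}f\|_2\quad\text{if }u\ge2\text{ and }\rho\sqrt{u-1}\le1.\tag{7}$$

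*Theorem 2:* Let $q\ge1$ and $u=\log(100q)$. Suppose that $6\theta\sqrt u\le\alpha$ and $d\ge C\theta^{-2}\log n_{\rm eff}$. For either type of margin, no algorithm succeeds with $q$ queries to $\mathrm{VSTAT}(n)$ when $1\le n\le c\,n_{\rm eff}/u$.

*Proof:* Let $r=d_0=d-1$, and draw $v_1,\dots,v_J$ independently and uniformly from the cube. Let $P_j^\pm$ be the product distribution with mean $\pm\rho v_j$. Then $\mathbb E_{P_j^\pm}f=T_\rho f(\pm v_j)$.

Hoeffding's inequality gives $\mathbb E_v\eta\le2Je^{-d_0\rho^2/32}$. Hence, with probability $0.99$, we have $\eta\le\min\{\varepsilon,1/(4n)\}$.

Define a reference law by replacing every $P_j^\pm$ in (5) with $U$ and then applying the label noise. Under this law, the features are uniform and independent of the label, and each label has probability at least $1/(2m)$.

Fix a query $\phi$ with reference mean $p_0$, and put $V=p_0(1-p_0)$. Let $\phi_k=\phi(\cdot,k)-\mathbb E_U\phi(\cdot,k)$ and $\bar\phi=m^{-1}\sum_k\phi_k$. The reference variance of $\phi$ is at most $V$, so

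$$\sum_k\|\phi_k\|_2^2\le2mV,\qquad\|\bar\phi\|_2^2\le2V.$$

As a function of $v=(v_1,\dots,v_J)$, the deviation $\Delta=\mathbb E_{D^*_\gamma}\phi-p_0$ equals $a\alpha T_\rho F+a\gamma T_\rho G$, where

$$F=\sum_j\big[\phi_{2j}(v_j)+\phi_{2j-1}(-v_j)\big],\qquad G=\sum_j\big[\bar\phi(v_j)+\bar\phi(-v_j)\big].$$

The summands are centered and independent over $j$. Thus, $\|F\|_2^2\le4mV$ and $\|G\|_2^2\le4mV$. The function $F$ has no constant term. The function $G$ is centered and even, so it has no terms of degree below two. By (7) and $\rho\sqrt u\le\alpha$,

$$\|\Delta\|_u\le2a\sqrt{mV}\big(\alpha\rho\sqrt u+\rho^2u\big)\le4a\alpha\rho\sqrt{umV}\le C\sqrt{uV/n_{\rm eff}}.\tag{8}$$

For small $c$, Markov's inequality gives $|\Delta|\le\frac14\sqrt{V/n}$, except with probability $e^{-u}=1/(100q)$.

When this bound and the bound on $\eta$ hold, $b=|p-p_0|$ satisfies

$$b\le\tfrac14\sqrt{V/n}+\tfrac1{4n}.$$

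We claim that $p_0$ is then a valid answer. Otherwise, $b>1/n$ and $b^2>p(1-p)/n$. Since $V\le p(1-p)+b$, we would have $V/n\le2b^2$ and hence $b\le(\sqrt2+1)b/4$, which is impossible.

Fix the coins of the algorithm. Reference answers lead it to $q$ fixed queries and a fixed output $h_0$. Let the oracle give the reference answer whenever it is valid, and the true mean otherwise. With probability at least $0.98$ over $v$, we have $\eta\le\varepsilon$ and the output is $h_0$.

If $h_0$ is also accurate, (6) implies

$$\frac1J\sum_jU(h_0=2j)\le\frac a8,\qquad\frac1J\sum_jP_j^+(h_0=2j)\ge\frac{15}{16}.$$

The first average does not depend on $v$, and it is the expectation of the second over $v$. By Markov's inequality, both conditions hold with probability at most $a/7<0.03$. The success probability, averaged over $v$ and the coins, is therefore below $0.05$. □

### D. Lower Bound for All Efficient Learners

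We use the planted clique conjecture [20] in its nonuniform form.

*Assumption 1:* Fix $\delta'>0$ and $K(N)\le N^{1/2-\delta'}$. No family of polynomial-size randomized circuits distinguishes, with advantage $1/3$ for infinitely many $N$, the graph $G(N,1/2)$ from the same graph with a uniformly located clique of size $K(N)$.

The next lemma packages the Gaussian transformations of [14]–[16]. Let $\psi(s)=P(|Z|\le|s|)\,\mathrm{sign}(s)$ for a standard normal $Z$, so that $\psi(s)=\mathbb E\,\mathrm{sign}(s+Z)$. Given $S\subseteq[N]$ and $\sigma>0$, let $Q_M$ be the product law on $\{\pm1\}^N$ with mean $\psi(\sigma M)$ on $S$ and mean zero elsewhere. In particular, $Q_0$ is uniform.

*Lemma 2:* Let an $N\times N$ binary matrix have independent fair entries, except that it equals $1$ on $R\times S$, where $R$ may be empty. Let $B$ be an integer matrix with $N$ columns and polynomially many rows, such that $\sigma\|B\|\log N\le1/2$ in operator norm. Without knowing $R$ or $S$, one can generate in polynomial time a sample within $N^{-\omega(1)}$ in total variation of $\bigotimes_iQ_{(B1_R)_i}$.

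*Proof:* Put $\mu=1/\log N$, and let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on being at most $1/(2\mu)$. The discarded probability is $N^{-\omega(1)}$, and $f_1\le2\varphi$ for large $N$. Hence, $f_0=2\varphi-f_1$ is a density.

Replace each bit $b$ by an independent draw from $f_b$, using rejection sampling. Fair bits become standard normals. Up to the stated error, the result is $G=\mu1_R1_S^\top+Z$, where $Z$ has independent standard normal entries.

With $\kappa=\sigma/\mu$ and a fresh standard normal matrix $Z'$, form

$$\kappa BG+(I-\kappa^2BB^\top)^{1/2}Z'.$$

This is $\sigma(B1_R)1_S^\top$ plus independent standard normal noise. Output the signs of its entries. Polynomially many bits of precision make the numerical error in their joint law $N^{-\omega(1)}$. □

We also use the matrix Bernstein inequality [21]. Let $X_i$ be independent centered $d_1\times d_2$ matrices of norm at most $1$, and let $\nu=\max\{\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|\}$. Then

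$$P\big(\|\textstyle\sum X_i\|\ge s\big)\le(d_1+d_2)\,e^{-s^2/(2\nu+2s/3)}.\tag{9}$$

*Theorem 3:* Suppose that Assumption 1 holds, and fix $C_0\ge1$ and $\delta\in(0,1)$. Consider any sequence of parameters for which $t\to\infty$ and

$$\theta^2\le\alpha\min(1,m\alpha),\qquad m\le t^{C_0},\qquad t^{-C_0}\le\theta\le t^{-1/C_0}.\tag{10}$$

There are dimensions $d\le t^{O(1)}$ for which no efficient learner for $\ell_1$ margin $\theta$ succeeds along the sequence with $n\le t^{-\delta}n_{\rm eff}$ examples.

*Proof:* We turn such a learner into a test for a planted clique. The test embeds its input as one of the $J$ pairs in (5) and simulates all other pairs.

*Step 1 (Parameters).* Decreasing $\delta$ strengthens the claim, so assume $\delta\le1/C_0$. Put $\tau=t^{\delta/4}$, so that $\tau\theta\to0$. Since extra examples can be ignored, take $n=\lfloor n_{\rm eff}/\tau^4\rfloor$. Define

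$$\lambda_A=\tau\varepsilon\alpha,\quad\lambda_B=\frac\tau t,\quad\pi_0=\tau\theta^2\lambda_B,\quad N=\Big\lceil\frac1{\tau\pi_0^2}\Big\rceil,\quad K=\lceil\pi_0N\rceil,\quad L=\log^2N.$$

Here $N$ is polynomially related to $t$. Moreover, $K^2/N=\Theta(1/\tau)$, so $2K\le(2N)^{1/2-\delta'}$ for some fixed $\delta'>0$ and all large $t$.

Using $1/t=\varepsilon\max(\alpha,1/m)$ and (10), we obtain

$$\lambda_A\le\lambda_B=o(1),\qquad\theta^2/t\le\alpha^2\varepsilon,\qquad K\theta^2=\Theta(t/\tau^3),\qquad\pi_0\le\tau\theta\lambda_A.\tag{11}$$

For the last inequality, note that $\pi_0/\lambda_A=\tau\theta^2\max(1,1/(m\alpha))$. If $m\alpha<1$, then $\theta^2/(m\alpha)\le\min(\alpha,\theta^2/\alpha)\le\theta$.

The input graph has $2N$ vertices and possibly a planted clique of size $2K$. Take the adjacency matrix between its two halves. In the planted case, the clique occupies sets $R$ and $S$ of rows and columns. Given their sizes, these sets are independent and uniform. Both sizes lie in $[K/2,3K/2]$ with probability $1-o(1)$.

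We run the test below for every guess $(K_1,r)$ of these sizes, and accept if any run accepts. Put $\pi=K_1/N=\Theta(\pi_0)$. Choose $\sigma=\Theta(\theta)$ with $\psi(\sigma)=\rho$. Until Step 5, the distributional statements refer to the planted case and the correct guess.

*Step 2 (Two sources with the same class distribution).* Let $b_A=\lceil\lambda_A/\pi\rceil$ and $b_B=\lceil\lambda_B/\pi\rceil$. A *raw A-row* is a sum of $b_A$ independent uniform coordinate vectors of $\mathbb R^N$. A *raw B-row* is a sum of $b_B$ such vectors with independent random signs.

Let $I_A$ and $I_B$ be their inner products with $1_R$. The laws of $I_A$ and $I_B$ depend only on $\pi$, and $I_B$ is symmetric. Write $p_A=P(I_A\ne0)$ and $p_B=P(I_B\ne0)$. By (11), we have $b_A\pi\in[\lambda_A,2\lambda_A]$ and $b_B\pi\in[\lambda_B,2\lambda_B]$. Comparing with the probability of exactly one hit in $R$ gives

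$$p_A\in[\lambda_A/2,2\lambda_A],\qquad p_B\in[\lambda_B/2,2\lambda_B].$$

Let $M_A$ and $M_B$ be independent, with the laws of $I_A$ and $|I_B|$, respectively, conditioned on being nonzero. These laws differ, but both sources must produce the same class. We therefore *multiply each raw A-row by a fresh copy of $M_B$, and each raw B-row by a fresh copy of $M_A$*. In both cases, a nonzero inner product with $1_R$ now has magnitude distributed as $M_AM_B$.

Define $P^\pm=\mathbb E\,Q_{\pm M_AM_B}$. Under the ideal law of Lemma 2, an A-row and a B-row yield, respectively,

$$(1-p_A)U+p_AP^+,\qquad(1-p_B)U+\tfrac12p_B(P^++P^-).\tag{12}$$

Negating the output of an A-row replaces $P^+$ by $P^-$. Given $R$ and $S$, different rows yield independent outputs.

*Step 3 (Simulating the noisy sample).* Use $J$ blocks of $N$ coordinates, so that $d=JN+1$. Choose $j^*\in[J]$ uniformly. Let $S_{j^*}$ be the unknown set $S$, placed in block $j^*$. For each other $j$, draw a uniform $r$-subset $S_j$ of block $j$.

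Let $v_j=1_{S_j}$. Let $P_j^\pm$ be the law $P^\pm$ on block $j$, with $S_j$ in place of $S$, and uniform on the other blocks. This defines $D^*$ through (5).

Since $M_AM_B\ge1$, Hoeffding's inequality and (11) give

$$\eta\le2Je^{-r\rho^2/32}=N^{-\omega(1)}.$$

Thus, $n$ examples from $D^*_\gamma$ are within $o(1)$ in total variation of $n$ examples from $D_\gamma$. By Lemma 1, $D$ has $\ell_1$ margin $\theta$.

For each training example, independently select among the following options. Source outputs occupy block $j^*$, and the other blocks are filled with uniform signs.

1) With probability $a\alpha/p_A$, use an A-row and label $2j^*$.
2) With probability $a\alpha/p_A$, use a negated A-row output and label $2j^*-1$.
3) With probability $2a\gamma/p_B$, use a B-row and a uniform label.

By (12), these options reproduce exactly the part of $D^*_\gamma$ that comes from $P_{j^*}^\pm$. They also produce uniform features, with mass per label at most

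$$\frac{a\alpha}{p_A}+\frac{2a}{mp_B}=O\Big(\frac1{\tau m}\Big).$$

In $D^*_\gamma$, the randomly labeled background supplies uniform features with mass at least $1/(4m)$ per label. Therefore, what remains of $D^*_\gamma$ is a nonnegative measure that does not involve $S$. We sample from it directly with the remaining probability.

Finally, we request $T=\lceil L/p_B\rceil$ additional B-rows for testing.

*Step 4 (The norm condition).* Stack all requested rows in a matrix $B$. Reject the run if the condition of Lemma 2 fails, and otherwise apply that lemma. We show that rejection has probability $o(1)$.

Let $n_A$ and $n_B$ count the two types of rows. We have $n\varepsilon/m=\Omega(t^{1-\delta})\gg L$. Chernoff bounds thus give, with probability $1-o(1)$,

$$n_A\le n/m,\qquad n_B\lambda_B=O(n\varepsilon/m).$$

Also, $P(M_A\ge k)\le(2\lambda_A)^k/(k!\,p_A)$, and similarly for $M_B$. Hence, all multipliers are at most $L$ with probability $1-o(1)$.

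The matrix of raw A-rows is nonnegative and has row sums $b_A$. With probability $1-o(1)$, its column sums are at most $2n_Ab_A/N+L$. Its squared norm is at most the product of these two bounds.

The matrix of raw B-rows is a sum of independent centered matrices of norm $1$, with $\nu=\max(b_B,n_Bb_B/N)$. By (9), its norm is at most $\sqrt{\nu L}+L$ with probability $1-o(1)$. The random signs matter here, since the bound involves the larger of the row and column loads instead of their product.

Combining these estimates and using $1\le b_A\le b_B$, we obtain

$$\sigma^2\|B\|^2\log^2N\le O(L^5)\Big[\frac{\theta^2\lambda_B}\pi+\frac{\theta^2n\lambda_A^2}{m\pi^2N}+\frac{\theta^2n\varepsilon}{m\pi N}\Big].\tag{13}$$

Each term in brackets is $O(1/\tau)$.

1) For the first, this follows from the definition of $\pi_0$.
2) For the second, $\theta^2n\lambda_A^2/m\le\tau^{-2}$ and $\pi^2N=\Theta(1/\tau)$.
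3) For the third, $\theta^2n\varepsilon/m\le\tau^{-4}/(\alpha^2\varepsilon)$, while (11) gives $1/(\pi N)=O(\tau^3\theta^2/t)=O(\tau^3\alpha^2\varepsilon)$.

Thus, (13) tends to zero. The simulation is consequently within $o(1)$ in total variation of the ideal experiment, in which all rows independently follow (12).

*Step 5 (The test).* Run the learner on the training examples, enforcing its time bound, and obtain $h$. Accept if both of the following hold:

1) $h$ predicts $2j^*$ on at least $Tp_B/4$ of the $T$ test outputs;
2) $h$ predicts $2j^*$ on at most $Tp_B/8$ of $T$ fresh uniform points.

Suppose that there is no planted clique, and consider any guess. Up to $N^{-\omega(1)}$, the test outputs are uniform and independent of $h$. Both counts are then binomial with the same parameter $f=U(h=2j^*)$. If $f\le3p_B/16$, the first condition has probability $e^{-\Omega(L)}$. Otherwise, the second has probability $e^{-\Omega(L)}$. A union bound over the $O(K^2)$ guesses shows that we accept with probability $o(1)$.

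Now suppose that a clique is planted, and take the correct guess. In the ideal experiment, $S_1,\dots,S_J$ are independent uniform subsets of their blocks, whatever the value of $j^*$. Given these sets, the law of the training sample does not depend on $j^*$. Hence, $j^*$ is uniform given the sets and $h$.

The learner achieves $\mathrm{err}_D(h)\le\varepsilon$ with probability at least $2/3-o(1)$. In that event, (6) and Markov's inequality show that, with conditional probability at least $3/4$,

$$P^+_{j^*}(h=2j^*)\ge3/4,\qquad U(h=2j^*)\le a/2=o(p_B).$$

By (12), each test output then receives the prediction $2j^*$ with probability at least $3p_B/8$. Chernoff bounds show that both acceptance conditions hold with probability $1-o(1)$.

The planted graph is therefore accepted with probability at least $1/2-o(1)$. The test runs in time polynomial in $N$, which contradicts Assumption 1. □

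### E. Discussion

*The gap is a multiclass phenomenon.* At constant error and $m=2$, the quantities $n_{\rm stat}$ and $n_{\rm eff}$ have the same order for every noise level. In contrast, take constant $\varepsilon$, $\alpha=1/m$, and $\ell_1$ margin $\theta=m^{-1/2}$. Then $\tilde O(m^3)$ examples suffice statistically, and $\tilde O(m^4)$ suffice efficiently. Under Assumption 1, $m^{4-\delta}$ examples do not suffice efficiently for any fixed $\delta>0$.

*The obstacle lies in the weights.* On separable data, the exact importance weight of [1] is

$$\beta(X,\hat Y)=\frac{1\{\hat Y=Y\}}{\alpha+\gamma/m}.$$

Given these weights, a learner retains on average at least $\alpha n$ independent clean examples. On clean labels, the terms $\xi_k$ in the proof of Theorem 1(b) vanish, and $\tilde O(m/(\theta^2\varepsilon))$ examples suffice. Exact weights would therefore give an efficient learner with $\tilde O(m/(\alpha\theta^2\varepsilon))$ noisy examples. Under the hypotheses of Theorem 3, no efficient weight estimator can reproduce this performance. Nor can any improve on the sample guarantee of (4) by a polynomial factor.

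*Scope.* Both lower bounds are worst-case statements about small margins. Their hard distributions have one majority class, while the other nonempty classes have mass $\Theta(\varepsilon/m)$. Theorem 3 is conditional and concerns $\ell_1$ margins. For Euclidean margins, we prove hardness only in the SQ model. We make no claim of computational optimality outside the stated ranges of $\theta$.

## V. Conclusion

Additional classes make uniformly random labels easier to recognize statistically. We have shown that, for small margins, SQ algorithms cannot exploit this advantage. Under the planted clique conjecture, with $\ell_1$ margins and polynomially related parameters, neither can any polynomial-time learner. In these regimes, a corrected MLR is nearly optimal in the number of classes, the proportion of random labels, the margin, and the accuracy simultaneously. Two questions remain: whether the gap persists for larger margins, and whether the planted clique conjecture also implies it for Euclidean margins.
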